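\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{assum}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\one}{\mathbf{1}}

\title{\LARGE\bf The Exact Asymptotic Cost of Distributed Strongly Convex Optimization with Quantized Local Broadcasts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider agents on a strongly connected network that must all find the minimizer of a sum of smooth, strongly convex local functions on $\mathbb{R}^p$. Each transmitted bit is heard by all neighbors of its sender, silence carries no information, and both bits and gradient evaluations have a price. For a fixed, known network and a fixed dimension, we determine the optimal cost of accuracy $\epsilon$ as $\epsilon\to0$. When the Hessians are locally Lipschitz, it is $\tau p\log_2(1/\epsilon)$ up to an \emph{additive} term $O(\log\log(1/\epsilon))$. Here $\tau$ is the value of an explicit linear program that depends only on the graph and the prices of bits. The lower bound holds for every algorithm, on almost every linear perturbation of every problem. The upper bound is attained almost surely by a nested method that streams the digits of the solution through a network code. Without the assumption on Hessians, the same leading term holds for almost every perturbation. For unit prices on a $k$-regular, $k$-connected graph with $n$ agents, $\tau=(n-1)(1+1/k)$, whatever the spectral gap.
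\end{abstract}

\section{INTRODUCTION}

This paper is about the least amount of communication and computation with which $n\ge2$ agents can solve
\begin{align}\label{eq:prob}
\min_{x\in\mathbb{R}^p}\quad h(x)=\sum_{i=1}^n f_i(x).
\end{align}
Only agent $i$ has access to $f_i$, and every agent must learn the minimizer $x^\star$. The agents form the vertex set $V$ of a strongly connected directed graph $G$; connected undirected graphs are a special case. Communication is by \emph{local broadcast}: as in a consensus step, an agent transmits one message and all of its out-neighbors hear it.

Berahas, Bollapragada, Keskar and Wei \cite{BBKW} proposed comparing methods by a weighted sum of communication and computation. Berahas, Iakovidou and Wei \cite{BIW} refined this measure to count transmitted digits. Allowing each agent its own price, we write it as
\begin{align}\label{eq:cost}
\text{Cost}=\sum_{i=1}^n c_iN_i+c_g\times\#\text{Gradients},
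\end{align}
where $N_i$ is the number of bits broadcast by agent $i$, $c_i>0$ and $c_g\ge0$. The NEAR-DGD$^+$+Q method of \cite{BIW} uses $k$ consensus steps with order $k$ digits at iteration $k$. Its linear rate therefore amounts to order $\log^3(1/\epsilon)$ bits per agent for accuracy $\epsilon$. We ask how small \eqref{eq:cost} can be, which property of $G$ governs it, and how bits should be balanced against gradients.

Four lines of work bear on these questions:
\begin{enumerate}
\item \textbf{quantized first-order methods} \cite{MSL,MSLee,KKJRS}: linear convergence is possible with a bounded number of bits per iteration. This gives $O(\log(1/\epsilon))$ bits, with a factor that grows with the condition number.
\item \textbf{quantized second-order methods} \cite{ADA,IQR}: with a central server, exchanging curvature information removes most of the dependence on the condition number.
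\item \textbf{lower bounds}: order $p\log(1/\epsilon)$ bits are needed for two agents \cite{TL}, and order $np\log(1/\epsilon)$ with point-to-point messages \cite{AK}. Bounds that depend on the graph are known for unquantized rounds \cite{Scaman} and for time under link bandwidth constraints \cite{Tyurin}.
\item \textbf{computing sums in networks}: exact rates are known for trees and for networks in which everyone hears everyone \cite{AFKZ,KK,MIG}. Closest to our problem, Zhou and Sun \cite{ZS} study sums required at all nodes over point-to-point links. They mix over schemes that add toward a root and then distribute the result, and they leave open any improvement of the cut-set converse. Such schemes are also studied in \cite{Coll}, for sums without cancellation.
\end{enumerate}
To our knowledge, the leading constant in \eqref{eq:cost} was not known on general graphs, even for averaging. With local broadcasts, the cut-set argument gives only one bit per agent, per coordinate and per bit of accuracy, regardless of $G$.

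We find this constant for every graph. For $B\subseteq V$, let $\Gamma(B)$ be the set of agents outside $B$ that are heard by some agent in $B$, and let $F(B)=V\setminus(B\cup\Gamma(B))$. Write $y(A)=\sum_{i\in A}y_i$. The \emph{rate region} $\cR(G)$ consists of all $R\in\mathbb{R}^n$ for which some probability vector $\rho$ on $V$ satisfies
\begin{align}\label{eq:region}
R(\Gamma(B))\ge|\Gamma(B)|+\rho(F(B)),\quad \emptyset\ne B\subsetneq V.
\end{align}
One can think of $\rho_i$ as the fraction of the digits of $x^\star$ that are assembled at agent $i$. Every agent pays one unit for its own data, and a separating set pays in addition for the digits assembled on its far side.

The set $\cR(G)$ is a rational polyhedron that is closed upward and contains $2\cdot\one$. Taking $B=V\setminus\{i\}$ shows that $R_i\ge1$ on it. Hence
\begin{align}\label{eq:tau}
\tau(G,c)=\min\{c^TR:\ R\in\cR(G)\}
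\end{align}
is attained at a rational point. Our main result (Corollary \ref{cor:cost}) is that, for smooth, strongly convex functions with locally Lipschitz Hessians, the optimal cost is
\begin{align}\label{eq:main}
\tau(G,c)\,p\log\frac1\epsilon\ \pm\ O\Big(\log\log\frac1\epsilon\Big).
\end{align}
Logarithms are to base two, and the network and the problem are fixed as $\epsilon\to0$.

The upper bound holds with probability one on every such problem. No lower bound can hold on every problem, since an algorithm could guess one solution. Ours holds for almost every \emph{tilt} $f_i(x)+b_i^Tx$, $b=(b_1,\dots,b_n)\in\mathbb{R}^{np}$, of any given problem. Under only the smoothness and strong convexity assumptions of \cite{BIW}, we obtain the same leading term for almost every tilt. That term does not involve the condition number, the spectral gap or the price of a gradient.

The lower bound extracts the vector $\rho$ from an arbitrary algorithm, using the entropies of its messages conditioned on the solution. The upper bound must avoid losing even one bit per iteration to carries or rounding. It combines three classical ideas: Newton steps with a frozen Jacobian, arithmetic that produces the most significant digit first \cite{EL}, and network coding \cite{ACLY,KM,Lun}.

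Section \ref{sec:sum} describes how the agents add vectors digit by digit, and Section \ref{sec:method} builds the optimization method on it. Section \ref{sec:analysis} proves both bounds, Section \ref{sec:examples} evaluates $\tau$ on some networks, and Section \ref{sec:final} concludes. First we specify the class of algorithms.

\subsection{Communication Model}\label{sec:model}

We use processes with blocking reads \cite{Kahn,RU}. An agent may compute in exact arithmetic, evaluate its gradient, append a bit to its broadcast stream, or wait for the next unread bit in the stream of an in-neighbor of its choice. Its actions and its current estimate of $x^\star$ are measurable functions of its own objective, a random seed and the bits it has read. We require that every read is eventually served, for every input and seed.

The streams then do not depend on timing, so silence carries no information. The model includes all synchronous methods whose messages are self-delimiting or have lengths known to the receivers. The lower bound allows a shared seed, whereas our method uses only private coins.

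A \emph{state} is any finite stage of an execution. It is \emph{$\epsilon$-accurate} if every agent's estimate is within Euclidean distance $\epsilon$ of $x^\star$. To \emph{flood} messages means to relay them to everyone along fixed trees. If each agent floods $a$ bits, each broadcasts at most $na$ bits.

\section{The Streaming Sum}\label{sec:sum}

Fix a rational $R\in\cR(G)$ and a rational $\rho$ satisfying \eqref{eq:region}. Put $\zeta_i=R_i-1+\rho_i\ge0$, and choose a positive integer $Q$ such that all $Q\rho_i$ and $Q\zeta_i$ are integers. Agent $i$ will spend rate $1-\rho_i$ on adding and rate $\zeta_i$ on distributing the result.

Digit positions $j=1,2,\dots$ are grouped into \emph{frames} of length $Q$. Each position has a \emph{root}, and agent $i$ is the root of $Q\rho_i$ positions in every frame. For each root, fix a spanning tree in which every other agent is heard by its parent. The roots distribute their digits using a linear code over $\mathbb{F}_{2^\nu}$, constructed in Lemma \ref{lem:code}. In this code, agent $i$ broadcasts $Q\zeta_i$ digits per frame, and everyone decodes a frame $k_0$ frames later. The integers $\nu$ and $k_0$ depend only on $G$ and $R$.

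The streaming sum has two parameters: a length $J$ and a positive multiple $\Delta$ of $\nu$. Set
\begin{align*}
\Lambda=2^\Delta,\quad m=(n+1)\Delta,\quad M=2^m,\quad P_d=\Lambda^{n-d}.
\end{align*}
The task is to add, in base $M$, vectors $u_i\in\mathbb{R}^p$ that their owners learn only gradually. At step $j$, agent $i$ supplies an integer vector $U_{i,j}\approx M^ju_i$, with $U_{i,0}=0$. All operations below act coordinatewise.

Initially, agent $i$ draws $\xi_i$ uniformly from $\{0,\dots,M-1\}$ and floods it. Each position $j$ is then processed in two passes from the leaves of its tree to the root. Below, agent $i$ has depth $d$ in this tree and $i'$ ranges over its children.

\emph{Head pass.} The agent defines a carry $e_{i,j}$ and a remainder $\tilde y_{i,j}\in[0,M)$ by the integer division
\begin{align}\label{eq:head}
U_{i,j}-MU_{i,j-1}+\xi_i+\sum_{i'}\hat y_{i',j}=Me_{i,j}+\tilde y_{i,j}.
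\end{align}
It broadcasts $\hat y_{i,j}=P_d\lfloor\tilde y_{i,j}/P_d\rfloor$, using $(d+1)\Delta$ bits per coordinate.

\emph{Tail pass.} Once $e_{i,j+1}$ is available, the agent computes
\begin{align}\label{eq:tail}
y_{i,j}=\tilde y_{i,j}+e_{i,j+1}+\sum_{i'}(y_{i',j}-\hat y_{i',j}).
\end{align}
It broadcasts $y_{i,j}-\hat y_{i,j}$, using $(n-d)\Delta$ bits per coordinate. If this difference is not in $[0,P_d)$, the agent records an \emph{overflow} and uses $y_{i,j}=\hat y_{i,j}$ instead.

The root performs the same computations without broadcasting. Its value $a_j=y_{i,j}$ is passed to the code. The purpose of the head pass is to settle each carry before the less significant digits exist.

Step $j=1,\dots,J+1$ consists of the head pass for $j$ and, if $j\ge2$, the tail pass for $j-1$. If position $j-1$ completes a frame, one frame of the code follows. At the end, the digits are padded with zeros and the code runs for $k_0+1$ more frames. With
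\begin{align*}
D=Q(k_0+1)+1\ge2,
\end{align*}
everyone knows $a_1,\dots,a_{j-D}$ before step $j$. The $k$th output, for $1\le k\le J$, is the vector $v_k\in[-\frac12,\frac12)^p$ with
\begin{align}\label{eq:v}
v_k\equiv\sum_{j=1}^kM^{-j}\Big(a_j-\sum_i\xi_i\Big)\pmod 1.
\end{align}

In one frame, agent $i$ broadcasts exactly $Q(1-\rho_i+\zeta_i)pm=QR_ipm$ bits. Thus, with or without overflows, $v_k$ is known to everyone by the time agent $i$ has broadcast
\begin{align}\label{eq:bits}
R_i\,p\,mk+O(m)\quad\text{bits}.
\end{align}
The error term does not grow with $k$.

\section{The Nested Digit Method}\label{sec:method}

The agents know $G$, $R$ and common bounds $\mu\le L$ on strong convexity and smoothness. Let $\kappa=L/\mu$. The method maintains a \emph{certificate of level $\ell$}: a common point $x$ and private vectors $s_i$ such that
\begin{align}\label{eq:cert}
\sum_is_i=0,\qquad\|\nabla f_i(x)-s_i\|\le\delta=2^{-\ell}\quad\text{for all }i.
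\end{align}
This implies $\|\nabla h(x)\|\le n\delta$, and hence $\|x-x^\star\|\le\delta/\mu$. The agents start from $x=s_i=0$ and agree on a valid integer level $\ell_0$ by flooding one self-delimiting integer each. Two operations raise the level.

\emph{Safe step.} Repeat the following $\lceil\kappa\ln(8\kappa)\rceil+1$ times. Agent $i$ rounds $\nabla f_i(x)-s_i$ to the nearest point $q_i$ of the grid with spacing $\delta/(10\kappa\sqrt p)$ and floods it. Then the agents set
\begin{align*}
d=-\frac{1}{nL}\sum_iq_i,\quad x\leftarrow x+d,\quad s_i\leftarrow s_i+q_i+Ld.
\end{align*}
After the last repetition, $\ell$ increases by one.

\emph{Burst with parameters $(\Delta,J)$.} Let $x_0=x$, $\sigma=\Lambda\delta$ and $r_k=\delta M^{1-k}$. Agent $i$ computes the forward-difference Jacobian of $\nabla f_i$ at $x_0$ with increment $\delta$. It rounds the entries to multiples of $M^{-D-1}$ and floods the resulting matrix $H_i$. The unrounded entries lie in $[-L,L]$, so this takes $O(m)$ bits. If $H=\sum_iH_i$ is singular, the burst is rejected. Otherwise define
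\begin{align*}
\phi_i(y)=\sigma^{-1}\big[\nabla f_i(y)-s_i-H_i(y-x_0)\big].
\end{align*}
Since $\nabla h(x^\star)=0$ and $\sum_is_i=0$,
\begin{align}\label{eq:fixed}
x^\star=x_0-\sigma H^{-1}\sum_i\phi_i(x^\star).
\end{align}
The maps $\phi_i$ are nearly constant near $x^\star$, so the known digits of $x^\star$ determine further digits of $\phi_i(x^\star)$. The agents run the streaming sum with this feedback:
\begin{align}
U_{i,j}&=\operatorname{round}\big(M^j\phi_i(x_{\max\{j-D,0\}})\big),\label{eq:U}\\
x_k&=x_0-\sigma H^{-1}v_k,\qquad 1\le k\le J.\label{eq:xk}
\end{align}

Write $w_{i,k}=M^{-k}(U_{i,k}+e_{i,k+1})$. At the end, agent $i$ forms $s_i'=s_i+\sigma w_{i,J}+H_i(x_J-x_0)$. It floods one bit stating whether it had no overflow and
\begin{align}\label{eq:test}
\|w_{i,J}\|_\infty<\frac1{2n},\qquad\|\nabla f_i(x_J)-s_i'\|\le r_J.
\end{align}
If all agents confirm, the burst is accepted and $(x_J,s_i')$ becomes the certificate, at level $\ell+(J-1)m$. Otherwise the old certificate is kept.

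We consider two schedules.

\emph{Schedule A.} Alternate a safe step with a burst that has $\Delta=\nu\lceil4\log\ell\rceil$ and $J=\ell^2$, skipping the burst while $\ell<2$. The estimate is the latest $x_k$ with $k\ge1$, and is $0$ before there is one.

In \eqref{eq:U}, each agent replaces its gradient by a private affine model. A model built at $x_k$ consists of $\nabla f_i(x_k)$ and the forward-difference Jacobian with increment $r_k$. One is built at $x_0$. A model built at $x_k$ is reused at later points $x_{k'}$ as long as $r_{k'}\ge r_k^{3/2}$, and is rebuilt at $x_{k'}$ otherwise. The test \eqref{eq:test} uses the true gradient.

\emph{Schedule B.} A \emph{run} consists of a safe step followed by bursts with $(\Delta,J)=(\nu t,t)$ for $t=t_0,t_0+1,\dots$. When a burst is rejected, a new run begins. True gradients are used throughout, and the estimate is the point in the current certificate. The constant $t_0$ is specified in the proof of Theorem \ref{thm:upper}.

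\section{Convergence Analysis}\label{sec:analysis}

We first bound the cost of the method and then show that no algorithm does better. The following assumption, as in \cite{BIW}, is in force throughout.

\begin{assum}\label{as:basic}
Each $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.
\end{assum}

The next assumption is used only where stated. Both are preserved by tilts.

\begin{assum}\label{as:hess}
Each $f_i$ is twice differentiable with a locally Lipschitz Hessian.
\end{assum}

\subsection{Upper Bound}

In this subsection, $C$ and the constants in $O(\cdot)$ depend only on $G,R,p,\mu,L$. The value of $C$ may change from line to line.

Our first lemma applies the algebraic method of Koetter and M\'edard \cite{KM} to \eqref{eq:region}. A digit vector of $pm$ bits is handled by $pm/\nu$ parallel copies of the code.

\begin{lem}\label{lem:code}
\textbf{(Distribution with bounded delay)} There are integers $\nu\ge1$ and $k_0\ge0$ with the following property. Suppose that in each frame, agent $i$ obtains $Q\rho_i$ source symbols in $\mathbb{F}_{2^\nu}$ and may broadcast $Q\zeta_i$ symbols. Then a linear code lets every agent recover all source symbols of each frame within $k_0$ further frames.
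\end{lem}

\begin{proof}
Give agent $i$ a total of $Q\rho_i$ sources and $Q\zeta_i$ channels, each carrying one symbol per frame. Fix a receiver $t$ and form the following flow network. Split each agent $i$ into an arc $i^-\to i^+$ of capacity $Q\zeta_i$. Join a super-source to $i^-$ with capacity $Q\rho_i$. Add an arc $j^+\to i^-$ of infinite capacity whenever $i$ hears $j$. The sink is $t^-$.

Given a cut of finite capacity, let $B\ni t$ consist of those $i$ for which $i^-$ is on the sink side. The capacity is at least $Q[\rho(B)+\zeta(\Gamma(B))]$. This is at least $Q$, by \eqref{eq:region} if $B\ne V$ and trivially otherwise. An integral maximum flow therefore gives a path to $t$ from each of the $Q$ sources, with no channel used twice.

Represent the source and channel streams by vectors $\mathbf{s}$ and $\mathbf{y}$ of formal power series in a delay variable $X$. Consider codes of the form
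\begin{align*}
\mathbf{y}=\mathbf{B}\mathbf{s}+X\mathbf{A}\mathbf{y}.
\end{align*}
An entry of $\mathbf{B}$ is free if its channel and source have the same owner. An entry of $\mathbf{A}$ is free if the owner of its row hears the owner of its column. All other entries are zero.

Let $\mathbf{y}^t$ list the last channel of each path to $t$, or the source itself when $t$ owns it. Agent $t$ observes $\mathbf{y}^t=\mathbf{T}_t\mathbf{s}$. The coefficients of the power series in the $Q\times Q$ matrix $\mathbf{T}_t$ are polynomials over $\mathbb{F}_2$ in the free entries. Forwarding along the paths makes $\mathbf{T}_t$ diagonal, with powers of $X$ on the diagonal. Hence some coefficient of $\det\mathbf{T}_t$ is a nonzero polynomial.

For large $\nu$, one assignment in $\mathbb{F}_{2^\nu}$ makes these $n$ polynomials nonzero simultaneously. Then $\det\mathbf{T}_t$ is $X^{k_t}$ times an invertible power series. The identity $(\det\mathbf{T}_t)\mathbf{s}=\operatorname{adj}(\mathbf{T}_t)\mathbf{y}^t$ recovers $\mathbf{s}$ with delay $k_t$. Take $k_0=\max_tk_t$.
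\end{proof}

\begin{lem}\label{lem:sum}
\textbf{(Correctness of the streaming sum)}

(a) If there is no overflow at positions $1,\dots,k$, and $\|w_{i,k}\|_\infty<1/(2n)$ for all $i$, then $v_k=\sum_iw_{i,k}$.

(b) Let $M>4n(n+1)$, and let vectors $u_i$ with $\|u_i\|_\infty\le1/(4n)$ be fixed before the $\xi_i$ are drawn. There is an event, determined by $u$ and $\xi$ and of probability at least $1-7n^3pJ/\Lambda$, on which the following holds for every $1\le k\le J$. If
\begin{align}\label{eq:acc}
\|U_{i,j}-M^ju_i\|_\infty\le1\quad\text{for all }i
\end{align}
holds for all $j\le k+1$, then the hypotheses of (a) hold and $\|w_{i,k}-u_i\|_\infty\le(n+1)M^{-k}$.
\end{lem}

\begin{proof}
We treat one coordinate. Let $S_{i,j}$ be the subtree of agent $i$ at position $j$, including $i$. If no proper descendant of $i$ overflows at this position, then \eqref{eq:head} and \eqref{eq:tail} show that the value computed in \eqref{eq:tail} is
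\begin{align}\label{eq:subtree}
y_{i,j}=\sum_{l\in S_{i,j}}\big[&\xi_l+U_{l,j}+e_{l,j+1}\nonumber\\
&-M(U_{l,j-1}+e_{l,j})\big].
\end{align}
At the root this reads $M^{-j}(a_j-\sum_l\xi_l)=\sum_l(w_{l,j}-w_{l,j-1})$. Since $w_{l,0}$ is an integer, \eqref{eq:v} gives $v_k\equiv\sum_lw_{l,k}$ modulo $1$. Both sides lie in $[-\frac12,\frac12)$, which proves (a).

For (b), let $\theta_{i,j}=\sum_{l\in S_{i,j}}(\xi_l+M^ju_l)$, and let $d\le n-1$ be the depth of $i$ at position $j$. The event is that
\begin{align}\label{eq:good}
\operatorname{dist}(\theta_{i,j},P_d\mathbb{Z})>3n^2P_{d+1}
\end{align}
for all $i$, all $j\le J$ and all coordinates. The integer $\xi_i$ is uniform modulo $P_d$. Each condition therefore fails with probability at most $(6n^2P_{d+1}+1)/P_d\le7n^2/\Lambda$, and a union bound gives the stated probability.

Now assume \eqref{eq:good}, and \eqref{eq:acc} for $j\le k+1$. For these $j$, the left side of \eqref{eq:head} lies between $-M-1$ and $M+1+n(M-1)$, so $|e_{i,j}|\le n$. This gives the bound on $w_{i,k}-u_i$, and hence $|w_{i,k}|<1/(2n)$.

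To exclude overflow at a position $j\le k$, we use induction from the leaves. By \eqref{eq:subtree}, $y_{i,j}$ is within $n(n+1)$ of a number $\theta'\equiv\theta_{i,j}$ modulo $M$. By \eqref{eq:tail},
\begin{align*}
|y_{i,j}-\tilde y_{i,j}|\le n+(n-1)P_{d+1}.
\end{align*}
Thus both $y_{i,j}$ and $\tilde y_{i,j}$ are within $3n^2P_{d+1}$ of $\theta'$. Since $P_d$ divides $M$, \eqref{eq:good} places them between the same two consecutive multiples of $P_d$. Therefore $y_{i,j}-\hat y_{i,j}\in[0,P_d)$.
\end{proof}

The event \eqref{eq:good} does not involve the $U_{i,j}$. This is what allows them to depend on earlier outputs, as they do in \eqref{eq:U}.

\begin{lem}\label{lem:safe}
\textbf{(Safe step)} A safe step turns a certificate of level $\ell$ into one of level $\ell+1$, using $O(1)$ bits and gradient evaluations.
\end{lem}

\begin{proof}
The update preserves $\sum_is_i=0$. Each rounding error has norm at most $\eta=\delta/(20\kappa)$. Thus $x$ takes a gradient step on $h$ with steplength $1/(nL)$, perturbed by at most $\eta/L$. The exact step contracts distances to $x^\star$ by $1-1/\kappa$. At the start of repetition $t=0,1,\dots$ we therefore have
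\begin{align*}
\|x-x^\star\|\le\big[(1-1/\kappa)^t\delta+\eta\big]/\mu,
\end{align*}
and $\|d\|\le\|x-x^\star\|+\eta/L$. After that repetition,
\begin{align*}
\|\nabla f_i(x)-s_i\|&\le2L\|d\|+\eta\\
&\le2\kappa(1-1/\kappa)^t\delta+\delta/4.
\end{align*}
This is always $O(\delta)$, so each $q_i$ takes $O(1)$ bits. It is at most $\delta/2$ for $t=\lceil\kappa\ln(8\kappa)\rceil$.
\end{proof}

Suppose that each $\nabla f_i$ has a Jacobian $A_i$ at $x^\star$. Let $\omega(r)$ be the least number such that
\begin{align*}
\|\nabla f_i(y)-\nabla f_i(x^\star)-A_i(y-x^\star)\|\le\omega(r)\|y-x^\star\|
\end{align*}
for all $i$ and all $\|y-x^\star\|\le r$. Then $\omega(r)\to0$ as $r\to0$.

\begin{lem}\label{lem:burst}
\textbf{(Burst)} An accepted burst always returns a valid certificate. Moreover, there is $\Delta_0$, depending only on $G,R,p,\mu,L$, such that if
\begin{align}\label{eq:cond}
\Delta\ge\Delta_0\quad\text{and}\quad\omega(M\delta)\le M^{-D-1},
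\end{align}
then, with probability at least $1-7n^3pJ/\Lambda$ given the past, the burst is accepted and
\begin{align}\label{eq:rk}
\|x_k-x^\star\|\le r_k,\qquad0\le k\le J.
\end{align}
This remains true if \eqref{eq:U} uses approximate gradients, provided that the error at $x_k$ is at most $r_kM^{-D-2}$ whenever $x_0,\dots,x_k$ satisfy \eqref{eq:rk}.
\end{lem}

\begin{proof}
If the burst is accepted, Lemma \ref{lem:sum}(a) gives $\sum_is_i'=\sigma v_J+H(x_J-x_0)=0$. Together with \eqref{eq:test}, this proves the first claim.

Assume \eqref{eq:cond}, with $\Delta_0$ large enough for the inequalities below. The points used to compute $H_i$ lie within $(1+1/\mu)\delta\le M\delta$ of $x^\star$. Hence $\|H_i-A_i\|\le CM^{-D-1}$. Since $\|A_i\|\le L$ and $y^TA_iy\ge\mu\|y\|^2$, the matrix $H$ is invertible and $\|H_i\|,\|H^{-1}\|\le C$.

Set $u_i=\phi_i(x^\star)$, which does not depend on $\xi$. By \eqref{eq:cert}, $\|u_i\|\le C\delta/\sigma\le1/(4n)$. For $\|y-x^\star\|\le M\delta$ we also have
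\begin{align}\label{eq:flat}
\|\phi_i(y)-u_i\|\le CM^{-D-1}\|y-x^\star\|/\sigma.
\end{align}

We work on the event of Lemma \ref{lem:sum}(b). If \eqref{eq:acc} holds up to $k+1$, then that lemma, \eqref{eq:fixed} and \eqref{eq:xk} give
\begin{align}\label{eq:err}
\|x_k-x^\star\|\le C\sigma M^{-k}\le r_k,
\end{align}
because $C\Lambda\le M$. For $k=0$, \eqref{eq:err} follows from \eqref{eq:cert}.

We now prove \eqref{eq:acc} by induction on $j$. It holds for $j=0$. For $j\ge1$, let $k=\max\{j-D,0\}$. Since $D\ge2$, the induction hypothesis gives \eqref{eq:err} for $x_0,\dots,x_k$. By \eqref{eq:flat},
\begin{align*}
\|\phi_i(x_k)-u_i\|\le CM^{-D-1-k}\le CM^{-j-1}\le M^{-j}/4.
\end{align*}
An approximate gradient adds at most $r_kM^{-D-2}/\sigma\le M^{-j}/4$. After multiplication by $M^j$, rounding adds at most $1/2$ per coordinate. This proves \eqref{eq:acc}, and hence \eqref{eq:rk}.

Finally, Lemma \ref{lem:sum}(b) excludes overflow and gives the first test in \eqref{eq:test}. The second holds because
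\begin{align*}
\|\nabla f_i(x_J)-s_i'\|=\sigma\|\phi_i(x_J)-w_{i,J}\|\le C\sigma M^{-J}\le r_J.
\end{align*}
\end{proof}

By \eqref{eq:bits}, an accepted burst costs agent $i$ only $O(m)$ bits beyond $R_ip$ per level gained. Its length $J$ can nevertheless be exponential in $m$. This is the source of the doubly logarithmic term below.

\begin{thm}\label{thm:upper}
\textbf{(Cost of the nested digit method)} Suppose Assumption \ref{as:basic} holds. Let $R\in\cR(G)$ be rational and put $\lambda=\log(1/\epsilon)$. Each of the following holds with probability one.

(a) Under Assumption \ref{as:hess}, for all sufficiently small $\epsilon$, Schedule A reaches an $\epsilon$-accurate state with
\begin{align*}
N_i\le R_i\,p\lambda+C\log\lambda\quad\text{for all }i,
\end{align*}
using at most $C\log\lambda$ gradient evaluations.

(b) If every $\nabla f_i$ is differentiable at $x^\star$, Schedule B reaches an $\epsilon$-accurate state with $N_i\le(R_i+o(1))p\lambda$ for all $i$, using $o(\lambda)$ gradient evaluations. This hypothesis holds for almost every tilt of any problem.
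\end{thm}

\begin{proof}
(a) For small $r$ we have $\omega(r)\le C'r$, where $C'$ denotes constants that may depend on the problem. Since $M$ is polynomial in $\ell$ and $\delta=2^{-\ell}$, condition \eqref{eq:cond} holds for large $\ell$.

Under \eqref{eq:rk}, a model built at $x_k$ has error at most $C'r_k^2$ on the ball of radius $r_k$ about $x^\star$. Where it is used at $x_{k'}$, its error is therefore at most
\begin{align*}
C'r_{k'}r_0^{1/2}\le r_{k'}M^{-D-2}
\end{align*}
for large $\ell$. Thus Lemma \ref{lem:burst} applies, and its conclusion fails with probability $O(J/\Lambda)=O(\ell^{-2})$. The $t$th burst starts at level at least $\ell_0+t$. By the Borel--Cantelli lemma, there are only finitely many failures.

Let $\ell_1<\ell_2<\cdots$ be the starting levels of the bursts after the last failure, and let $m_1,m_2,\dots$ be their digit lengths. The work before level $\ell_1$ is finite and independent of $\epsilon$. Since $\ell_{t+1}\ge\ell_t^2$ and $m_t=O(\log\ell_t)$,
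\begin{align}\label{eq:geom}
m_1+\dots+m_t=O(\log\ell_t).
\end{align}
Choose $t$ with $\ell_t-1<\lambda\le\ell_{t+1}-1$. In that burst, take the least $k\ge1$ with $r_k\le\epsilon$. Then $k\le J$ and $m_tk\le\lambda-\ell_t+2m_t$. By \eqref{eq:rk}, the state is $\epsilon$-accurate once everyone knows $x_k$. Summing \eqref{eq:bits} over the bursts, and using Lemma \ref{lem:safe} and \eqref{eq:geom}, gives the bound on $N_i$.

Each rebuilding of a model multiplies $\log(1/r_k)$ by more than $3/2$. In burst $t'\le t$, for large $t'$, this quantity starts above $\ell_{t'}/2$ and stays below $\min\{\ell_{t'+1},2\lambda\}$. That burst thus uses
\begin{align*}
O\big(1+\log(\min\{\ell_{t'+1},2\lambda\}/\ell_{t'})\big)
\end{align*}
gradient evaluations. These bounds sum to $O(t+\log\lambda)=O(\log\lambda)$.

(b) Choose $t_0\ge2$ such that $\nu t_0\ge\Delta_0$ and $\sum_{t\ge t_0}7n^3pt2^{-\nu t}\le1/2$. Fix an agent $i$. Define the \emph{excess} of an operation as its number of gradient evaluations plus the bits that $i$ broadcasts beyond $R_ip$ per level gained.

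An accepted burst with index $t$ gains $\Theta(t^2)$ levels and has excess $O(t)$. A rejected one has excess $O(t^2)$. A run that has reached index $t$ therefore has excess $O(t^2)$ and has gained $\Omega((t-t_0)^3)$ levels. Consequently, for every $\eta>0$ there is $C_\eta$ such that the total excess on reaching level $\ell$ is at most
\begin{align*}
\eta(\ell-\ell_0)+C_\eta\times\#\text{Runs}.
\end{align*}

We claim that $\#\text{Runs}=o(\ell)$. This is clear if there are finitely many runs. Otherwise, fix $t\ge t_0$. Since $\omega(r)\to0$, condition \eqref{eq:cond} holds for the indices $t_0,\dots,t$ in every sufficiently late run. Each such run gains at least $t$ levels with conditional probability at least $1/2$. The strong law for bounded martingale differences gives $\liminf\ell/\#\text{Runs}\ge t/2$. As $t$ is arbitrary, the claim follows, and the total excess is $o(\ell)$.

Stop at the first certificate with $2^{-\ell}/\mu\le\epsilon$. The last operation gained $O(t^2)=o(\ell)$ levels, so $\ell=(1+o(1))\lambda$. This proves the bounds.

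Finally, by Rademacher's theorem, all $\nabla f_i$ are differentiable outside a null set $E$. The tilted minimizer lies in $E$ only if $-\sum_ib_i\in\nabla h(E)$. This set is null because $\nabla h$ is Lipschitz.
\end{proof}

\subsection{Lower Bound}

We begin with a discrete problem. Fix an algorithm and its seed, and suppose that agent $i$ has an input $z_i\in\cZ=\{0,\dots,K-1\}^p$, where $K\ge2$. The \emph{profile} of a state lists, for each agent, the number $N_i$ of bits it has broadcast and the number of bits it has read. Fix a profile.

Let $t=(t_1,\dots,t_n)$ be strings of lengths $N_1,\dots,N_n$. Run agent $i$ alone on input $z_i$, answering its reads from these strings. We say that $z_i$ \emph{fits} $t$ if the agent broadcasts $t_i$ as its first $N_i$ bits, and does so before reading past the end of any $t_j$. The next lemma is the rectangle property of communication protocols \cite{KN}, in the form that our model requires.

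\begin{lem}\label{lem:splice}
\textbf{(Splicing)} Let $B\subseteq V$ and $z\in\cZ^n$. Suppose that $z_i$ fits $t$ for all $i\in B$, and that in the execution on $z$ the stream of each $j\in\Gamma(B)$ begins with $t_j$. Then the stream of each $i\in B$ begins with $t_i$.
\end{lem}

\begin{proof}
Consider the first time that some $i\in B$ broadcasts a bit that contradicts $t_i$. Until then, every bit it read from a position covered by $t$ agreed with $t$. It has therefore followed the run in the definition of fitting, which is a contradiction. Since all reads are eventually served, each $i\in B$ follows that run until it has broadcast all of $t_i$.
\end{proof}

We use the following theorem of Edmonds \cite{Edmonds}. Let $g$ be a nondecreasing submodular function on the subsets of $V$ with $g(\emptyset)=0$, and let $q\ge0$. Then the maximum of $y(V)$, over all $y\in[0,q]^n$ with $y(A)\le g(A)$ for every $A\subseteq V$, equals
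\begin{align}\label{eq:edmonds}
\min_{A\subseteq V}\big[g(A)+q\,|V\setminus A|\big].
\end{align}

\begin{lem}\label{lem:entropy}
\textbf{(Every algorithm has a root distribution)} Let $q=p\log K$, and let $\Psi$ be any fixed map. Suppose that every input $z$ in a set $\Omega\subseteq\cZ^n$ leads to a state with the fixed profile in which $\Psi$ sends each agent's estimate to $\sum_iz_i$. If $|\Omega|\ge2^{-\beta}|\cZ|^n$, then
\begin{align*}
N+\big((n+2)\beta+p\log n\big)\one\in q\,\cR(G).
\end{align*}
\end{lem}

\begin{proof}
Let $Z$ be uniform on $\Omega$, let $S=\sum_iZ_i$, and let $T_i$ be the first $N_i$ bits broadcast by agent $i$. Write $T_A=(T_i)_{i\in A}$ and $T=T_V$, and let $\Ent$ denote Shannon entropy. We have $\Ent(Z)\ge nq-\beta$. The sum $S$ takes at most $(nK)^p$ values, and together with any $n-1$ inputs it determines $Z$. Hence
\begin{align}\label{eq:HS}
q-\beta\le\Ent(S)\le q+p\log n.
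\end{align}

For $z\in\Omega$, each $z_i$ fits $T(z)$. The estimate of agent $i$ is determined by $z_i$ and the strings $T_j$ of its in-neighbors, because the profile fixes how many bits it has read. Applying Lemma \ref{lem:splice} to pairs of inputs in $\Omega$ shows that, for $B\ne\emptyset$,
\begin{align}\label{eq:det}
(Z_B,T_{\Gamma(B)})\ \text{ determines }\ (T_B,S).
\end{align}

\emph{Step 1: the messages almost determine the inputs.} Let $\Omega_t=\{z\in\Omega:T(z)=t\}$, and let $\cZ_i(t)$ be its projection on the $i$th input. By Lemma \ref{lem:splice} with $B=V$, every input in the box $\prod_i\cZ_i(t)$ produces streams that begin with $t$. These boxes are therefore disjoint.

On $\Omega_t$, the input of any agent $j\ne i$ determines $S$. Hence the inputs other than $z_i$ determine $z_i$, and $|\Omega_t|\le\prod_{j\ne i}|\cZ_j(t)|$. It follows that $\sum_t|\Omega_t||\cZ_i(t)|\le|\cZ|^n$. By Jensen's inequality,
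\begin{align*}
\Ent(Z_i\mid T)\le\log\mathbb{E}|\cZ_i(T)|\le\beta.
\end{align*}
Consequently $\Ent(T)\ge nq-(n+1)\beta$.

\emph{Step 2: two bounds on conditional entropy.} The function $g(A)=\Ent(T_A\mid S)$ is nondecreasing and submodular, and $g(\emptyset)=0$. Put $\gamma=(n+1)\beta+p\log n$.

Since $\Gamma(V\setminus A)\subseteq A$, \eqref{eq:det} shows that $(Z_{V\setminus A},T_A)$ determines $T$. Thus $\Ent(T_A)\ge\Ent(T)-q|V\setminus A|$. With Step 1 and \eqref{eq:HS}, this gives
\begin{align}\label{eq:glow}
g(A)\ge(|A|-1)q-\gamma\quad\text{for all }A\subseteq V.
\end{align}
For $B\ne\emptyset$ and $\Gamma=\Gamma(B)$, \eqref{eq:det} also gives $\Ent(T_{B\cup\Gamma},S)\le q|B|+N(\Gamma)$. Using \eqref{eq:HS} again,
\begin{align}\label{eq:gup}
g(B\cup\Gamma)\le(|B|-1)q+N(\Gamma)+\beta.
\end{align}

\emph{Step 3: the root distribution.} By \eqref{eq:edmonds} and \eqref{eq:glow}, there is $y\in[0,q]^n$ with $y(A)\le g(A)$ for all $A$ and $\sum_i(q-y_i)\le q+\gamma$. Decreasing $y$ if necessary, we may assume that this sum lies in $[q,q+\gamma]$. Define
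\begin{align*}
\rho_i=\frac{q-y_i}{\sum_j(q-y_j)}.
\end{align*}
Then $g(A)\ge y(A)\ge q|A|-q\rho(A)-\gamma$ for all $A$. Taking $A=B\cup\Gamma$ and comparing with \eqref{eq:gup}, we obtain
\begin{align*}
N(\Gamma)+\gamma+\beta\ge q\big[|\Gamma|+\rho(F(B))\big].
\end{align*}
For $\emptyset\ne B\subsetneq V$, strong connectivity gives $|\Gamma|\ge1$. Hence $(N+(\gamma+\beta)\one)/q$ satisfies \eqref{eq:region}.
\end{proof}

Lemma \ref{lem:entropy} assumes nothing about how messages are formed. In particular, no nonlinear code can lower the rates by merging the gathering of data with the distribution of the answer. We now return to optimization.

\begin{thm}\label{thm:lower}
\textbf{(Lower bound for almost every tilt)} Let $f_1,\dots,f_n$ satisfy Assumption \ref{as:basic}. Consider any algorithm as in Section \ref{sec:model} for the tilted problems, even one in which all agents know $f_1,\dots,f_n$ and only $b_i$ is private to agent $i$. There is $C_0$, depending only on $n$, such that for almost every $b$ the following holds with probability one. For all sufficiently large integers $\ell$, every $2^{-\ell}$-accurate state with $N(V)\le\ell^2$ satisfies
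\begin{align}\label{eq:lower}
N+C_0(\log\ell)\one\in p\ell\,\cR(G).
\end{align}
\end{thm}

\begin{proof}
It suffices to treat $b$ uniform in a unit cube $\bar b+[0,1)^{np}$. For large $\ell$, put $K=\lfloor2^\ell/(3nL)\rfloor$ and write
\begin{align*}
b_i=\bar b_i+(z_i+\theta_i)/K,\qquad z_i\in\cZ,\quad\theta_i\in[0,1)^p.
\end{align*}
Then $z$ is uniform and independent of $\theta$. Condition on $\theta$ and the seed.

The tilted minimizer satisfies $\nabla h(x^\star)=-\sum_ib_i$. An estimate within $2^{-\ell}$ of it determines $\sum_ib_i$ to within $nL2^{-\ell}\le1/(3K)$. It therefore determines $\sum_iz_i$ exactly, through a fixed map $\Psi$.

There are at most $(\ell^2+1)^{2n}$ profiles with $N(V)\le\ell^2$. Define $\beta$ by $2^\beta=\ell^2(\ell^2+1)^{2n}$. Suppose that an accurate state with a given profile exists with conditional probability at least $2^{-\beta}$. Then Lemma \ref{lem:entropy} applies, with $q=p\ell+O(1)$. The set $\cR(G)$ is convex, closed upward and contains $2\cdot\one$, so
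\begin{align*}
q\,\cR(G)+2|p\ell-q|\one\subseteq p\ell\,\cR(G).
\end{align*}
Hence that profile satisfies \eqref{eq:lower} for large $\ell$, with $C_0=(n+2)(4n+2)+1$.

A union bound over the remaining profiles shows that an accurate state with $N(V)\le\ell^2$ violating \eqref{eq:lower} exists with probability at most $\ell^{-2}$. The Borel--Cantelli lemma and Fubini's theorem complete the proof.
\end{proof}

Theorems \ref{thm:upper} and \ref{thm:lower} identify $\cR(G)$ as the closure of the set of achievable rates, measured in bits per coordinate and per bit of accuracy. Minimizing the price over this set gives the optimal cost.

\begin{cor}\label{cor:cost}
\textbf{(Optimal cost)} Suppose Assumption \ref{as:basic} holds, and put $\lambda=\log(1/\epsilon)$. Each of the following holds with probability one as $\epsilon\to0$.

(a) For any algorithm and almost every tilt, every $\epsilon$-accurate state has
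\begin{align*}
\text{\rm Cost}\ge\tau(G,c)\,p\lambda-O(\log\lambda).
\end{align*}

(b) For every problem that satisfies Assumption \ref{as:hess}, Schedule A with an optimal $R$ reaches an $\epsilon$-accurate state with
\begin{align*}
\text{\rm Cost}\le\tau(G,c)\,p\lambda+O(\log\lambda).
\end{align*}

(c) Without Assumption \ref{as:hess}, for almost every tilt, Schedule B with an optimal $R$ does so with $\text{\rm Cost}\le(1+o(1))\tau(G,c)\,p\lambda$.
\end{cor}

\begin{proof}
For (a), let $\ell=\lfloor\lambda\rfloor$. If $N(V)>\ell^2$, the claim follows from $\min_ic_i>0$. Otherwise, take the inner product of \eqref{eq:lower} with $c$. For (b) and (c), apply Theorem \ref{thm:upper} to a rational minimizer of \eqref{eq:tau}.
\end{proof}

\section{Examples}\label{sec:examples}

The flows in the proof of Lemma \ref{lem:code}, one for each receiver, express \eqref{eq:tau} as a linear program of polynomial size. For unit prices, write $\tau(G)=\tau(G,\one)$, so that $n\le\tau(G)\le2n$. Some networks admit a closed form.

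\begin{cor}\label{cor:examples}
\textbf{(Regular graphs and paths)} If $G$ is $k$-vertex-connected and all in-degrees and out-degrees equal $k$, then
\begin{align*}
\tau(G)=(n-1)(1+1/k).
\end{align*}
If $G$ is an undirected path with $n\ge4$, then $\tau(G)=3n/2-1$.
\end{cor}

\begin{proof}
In the regular case, summing \eqref{eq:region} over all singletons $B$ gives $kR(V)\ge nk+n-(k+1)$, which is the lower bound. For the upper bound, take $\rho$ uniform and $R_i=1+(n-1-k)/(nk)$. If $F(B)=\emptyset$, then \eqref{eq:region} is immediate. Otherwise $\Gamma(B)$ separates $F(B)$ from $B$. Then $|\Gamma(B)|\ge k$ and $|F(B)|\le n-1-k$, and \eqref{eq:region} follows.

On the path, let $1<i<j<n$. Adding \eqref{eq:region} for $B=\{1,\dots,i-1\}$ and $B=\{j+1,\dots,n\}$ gives $R_i+R_j\ge3$. Averaging over such pairs and using $R_1,R_n\ge1$ gives the lower bound. For the upper bound, take $\rho_1=\rho_n=1/2$, $R_1=R_n=1$ and $R_i=3/2$ otherwise. Each endpoint in $F(B)$ is separated from $B$ by its own interior vertex of $\Gamma(B)$, so \eqref{eq:region} holds.
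\end{proof}

Thus $\tau=n$ on the complete graph, $\tau=3(n-1)/2$ on the undirected ring and $\tau=2(n-1)$ on the directed ring. The cut-set bound is $n$ in all three cases. On the path, adding toward one root and forwarding the result costs $2n-3$, so that scheme is suboptimal for $n\ge5$.

The experiments in \cite{BIW} use quadratics with $n=p=10$, on a ring in which each agent is joined to its four nearest neighbors. This graph is $4$-connected, so $\tau=11.25$. Asymptotically, and for almost all linear terms, each further digit of accuracy in $x^\star$ costs exactly $112.5$ broadcast digits in total. More generally, such a ring has the same $\tau$ as a $4$-regular, $4$-connected expander of the same size, although their spectral gaps differ by a factor of order $n^2$.

\section{Final Remarks}\label{sec:final}

We determined the leading term of the cost proposed in \cite{BIW} on every fixed, strongly connected broadcast network, for almost every tilt of a smooth, strongly convex problem. With locally Lipschitz Hessians, the upper and lower bounds differ by $O(\log\log(1/\epsilon))$. At leading order, there is no trade-off between bits and gradients, and the network enters only through its vertex separators.

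These results are asymptotic. Our method exchanges $p\times p$ matrices, and its lower-order term grows with $p$, $n$ and the delay $D$. We make no claim about its performance at moderate accuracy or in high dimension, and we have not shown that the doubly logarithmic term is necessary. The lower bound also uses the fact that every agent holds data. Networks that contain pure relays, and links that lose messages, are not covered.

\end{document}
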